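\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Not Identifying the Plant in Data-driven LQR:\\
A Sample Complexity Trade-off for Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indirect data-driven control estimates a model of the plant, and direct data-driven control does not. We determine what this omission costs for a whole class of algorithms. The problem is the linear quadratic regulator with $n$ states, $m$ inputs and an invertible state matrix. The class consists of all algorithms whose limit is a nondegenerate root of a smooth estimating equation and does not depend on how the plant is excited. It contains least-squares identification and off-policy Q-learning. Let $h$ be the number of directions in which the plant can be perturbed without changing this limit to first order. If the equation treats one transition at a time, at least $(1+h/n)(n+m-h/n)$ noise-free samples are needed to make the root nondegenerate. Under Gaussian noise, the normalized asymptotic variance of the gain is at least $1+h/n$ times the value that identification approaches when the dither is small. A family of algorithms between identification and Q-learning meets both bounds within a factor of two, for suitable excitations. If $\tau$ arbitrary transitions are treated jointly, the penalty is of order $1+h/(n\tau)$, which is tight for $\tau\le n+m$ and $h\le n(n-1)/2$. For bounded $\tau$, every algorithm in the class that retains only the Q-function thus loses a factor of order $n$.
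\end{abstract}

\section{Introduction}

A controller for an unknown system can be learned indirectly, by fitting a model and designing for it, or directly, by estimating only what the design requires. How the two routes compare is a basic question in data-driven control \cite{bridging} and in reinforcement learning \cite{tour}. Song and Iannelli \cite{SI} studied it for policy iteration applied to the linear quadratic regulator (LQR), treating the algorithms as dynamical systems. Their identification scheme converges on every persistently exciting data sequence, while their direct scheme needs a number of samples per episode that is quadratic in the state dimension. They attribute the difference to the model, and leave the comparison under noise open. The indirect scheme with noise is analyzed in \cite{SI2}.

A comparison of two algorithms cannot show that the model is the cause, because a better direct algorithm might close the gap. The closest earlier result has the same limitation. Tu and Recht \cite{TR} proved that least-squares temporal difference learning (LSTD) can need a factor of the state dimension more samples than a model-based estimator, and they obtained a related separation for a policy gradient method. They left open lower bounds under the general definition of model-free algorithms in \cite{sun}. Cheikhi and Russo \cite{CR} observed that this definition is vacuous for the LQR, and explained the loss of LSTD by showing that it fits an unnecessarily large model class. Results that hold for all algorithms describe when the data determine the optimal gain \cite{polderman,informativity}, or bound the accuracy with which it can be learned \cite{SF,he}. They apply equally to both routes, and hence do not separate them.

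This work measures how direct an algorithm is by one integer, and determines how the sample complexity depends on it. The \emph{hidden dimension} $h$ counts the perturbations of the plant that leave no first-order trace in the limit of the algorithm. Identification has $h=0$, and Q-learning has $h=n(n-1)/2$. We consider algorithms defined by a smooth estimating equation with a nondegenerate root, and do not assume that they use a value function, a Bellman equation or a linear regression. The plant is stabilizable with an invertible state matrix, and the noise is absent or Gaussian. The contributions are the following.
\begin{enumerate}
\item If the limit does not depend on the excitation, both the number of noise-free samples (Theorem \ref{thm:count}) and the asymptotic variance of the gain (Theorem \ref{thm:risk}) carry a penalty of order $1+h/(n\tau)$. Here $\tau$ is the number of transitions treated jointly. The variance bound also tolerates a limited dependence on the excitation.
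\item Both bounds are attained up to absolute constants, for every such plant, $\tau\le n+m$ and $h\le n(n-1)/2$, by algorithms and excitations adapted to the plant (Theorem \ref{thm:upper} and Corollary \ref{cor:law}).
\item The policy evaluation gap of \cite{TR} extends from LSTD to the whole class, up to a condition number (Corollary \ref{cor:eval}).
\item Among algorithms whose limit does not depend on the excitation, only those with $h=0$ can work on all persistently exciting data, or match the variance of least squares under an excitation with a density (Corollary \ref{cor:necessary}).
\end{enumerate}

Section \ref{sec:setting} defines the class. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:upper} the matching construction. Section \ref{sec:discussion} compares direct and indirect methods and lists what is not covered, and Section \ref{sec:conclusion} concludes. The proofs are collected in the appendices.

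\subsection*{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $s_{\min}$ for the smallest singular value. Moreover, $\sym(M)=(M+M^\top)/2$. The derivative of a map $\psi$ at the true plant in the direction $\Delta$ is $\partial\psi[\Delta]$.

\section{Problem Setting and Preliminaries}\label{sec:setting}

The plant is
\begin{equation}
x_{t+1}=\theta d_t+w_t,\qquad \theta=[A\ \ B]\in\R^{n\times N},\qquad d_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad N=n+m,
\end{equation}
with independent $w_t\sim\mathcal N(0,\sigma^2I_n)$. The noise-free case is $\sigma=0$. The stage cost is $x^\top Qx+u^\top Ru$, with known $Q\succ0$ and $R\succ0$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable and $A$ is invertible.
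\end{assumption}

The stabilizing Riccati solution $P^*(\cdot)$ and the optimal gain $K^*(\cdot)$ are smooth on the set of stabilizable plants. At the true plant we abbreviate $P=P^*(\theta)$, $K=K^*(\theta)$, $F=A+BK$ and $S=R+B^\top PB$. Then
\begin{equation}\label{opt}
P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0.
\end{equation}
In particular $A=(I+BR^{-1}B^\top P)F$, so $F$ is invertible. We call $e=u-Kx$ the dither.

\subsection{Sensitivity and invariance of the optimal gain}

For $Z\in\R^{n\times N}$, partition $G=\diag(Q,R)+Z^\top Z$ according to $(x,u)$, and set
\begin{equation}\label{param}
\mathsf P(Z)=G_{xx}-G_{xu}G_{uu}^{-1}G_{ux},\qquad \mathsf K(Z)=-G_{uu}^{-1}G_{ux},\qquad \Theta(Z)=\mathsf P(Z)^{-1/2}Z.
\end{equation}

\begin{lemma}\label{lem:lqr}
\begin{enumerate}
\item For every $\Gamma\in\R^{n\times m}$, $\partial K^*\big[\Gamma[-K\ \ I_m]\big]=-S^{-1}\Gamma^\top PF$.
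\item $\Theta$ is a diffeomorphism from $\R^{n\times N}$ onto the stabilizable plants, with inverse $\theta'\mapsto P^*(\theta')^{1/2}\theta'$. Moreover, $P^*\circ\Theta=\mathsf P$ and $K^*\circ\Theta=\mathsf K$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:lqr} is proved in Appendix \ref{app:lqr}. The perturbations in item 1 preserve the closed loop, and their use comes from \cite{polderman,SF}. By item 2, $G$ is the kernel of the optimal Q-function of $\Theta(Z)$. All plants $\Theta(OZ)$ with orthogonal $O$ share this kernel, which is an instance of value equivalence \cite{grimm}.

\subsection{Learners as dynamical systems}

A \emph{batch} consists of $\tau$ regressors $D=[d_1\ \cdots\ d_\tau]$ and their successors $X^+=\theta D+W$. The entries of $W$ are independent $\mathcal N(0,\sigma^2)$ and independent of $D$. An \emph{excitation} is a probability distribution $\nu$ of $D$ with finite second moment $\Sigma=\tau^{-1}\int DD^\top d\nu$. The corresponding second moments of $x$ and $e$ are $\Sigma_x$ and $\Sigma_e$. A finite noise-free data set is identified with the uniform distribution on its batches.

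A \emph{learner} has a state $z$ in an open subset of $\R^{n_z}$, an update direction $f(z,D,X^+)\in\R^{n_z}$, and an output gain $\kappa(z)\in\R^{m\times n}$. It runs the recursion on the left below, with scalar or matrix gains $\alpha_i$, or solves the estimating equation on the right:
\begin{equation}\label{learner}
z_{i+1}=z_i+\alpha_if(z_i,D_i,X_i^+),\qquad\qquad \sum_i f(z,D_i,X_i^+)=0.
\end{equation}
Let $\bar f(z,D,X)=\E f(z,D,X+W)$. We assume that $\bar f$ and $\kappa$ are smooth, and that $\int\bar f(z,D,\theta'D)\,d\nu$ can be differentiated twice in $(z,\theta')$ under the integral. The latter is automatic if $\nu$ has compact support.

\begin{definition}[Admissible learner]\label{def:adm}
A learner is admissible for $\nu$ if there is a smooth map $z^*$, defined near $\theta$, such that the following holds for every $\theta'$ in its domain. Write $g_{\theta'}(D)=\bar f(z^*(\theta'),D,\theta'D)$.
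\begin{itemize}
\item[(A1)] $\int g_{\theta'}\,d\nu=0$ and $\kappa(z^*(\theta'))=K^*(\theta')$.
\item[(A2)] The matrix $J(\theta')=\int\partial_z\bar f(z^*(\theta'),D,\theta'D)\,d\nu$ is invertible.
\item[(A3)] $\Lambda(\theta')g_{\theta'}(D)=0$ for all $D\in\R^{N\times\tau}$, where $\Lambda(\theta')=-\partial_z\kappa(z^*(\theta'))J(\theta')^{-1}$.
\end{itemize}
It is an \emph{equation-error learner} if $g_{\theta'}\equiv0$ for all these $\theta'$.
\end{definition}

Conditions (A1) and (A2) state that the mean dynamics have a nondegenerate equilibrium, the \emph{limit} of the learner, at which the gain is optimal. Giving a batch $D$ an additional weight $\epsilon$ moves the limit by $-\epsilon J^{-1}g(D)$ and the gain by $\epsilon\Lambda g(D)$, to first order. So (A3) holds for every learner that remains correct when the excitation is slightly changed. An equation-error learner is one whose entire limit is independent of the excitation, and for it only (A2) depends on $\nu$. We omit the argument of $J$, $\Lambda$ and $g$ at the true plant.

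\begin{definition}[Hidden dimension]\label{def:h}
The hidden subspace of an admissible learner is $\cH=\{\Delta\in\R^{n\times N}:\partial z^*[\Delta]=0\}$, and $h=\dim\cH$. The number of excitation-dependent directions is $q=\max_{\theta'}\dim\operatorname{span}\{g_{\theta'}(D):D\in\R^{N\times\tau}\}$.
\end{definition}

Equation-error learners have $q=0$. Since $\cH\subseteq\ker\partial K^*$ and $\partial K^*$ is onto by Lemma \ref{lem:lqr},
\begin{equation}\label{range}
nN-n_z\le h\le n^2.
\end{equation}

\begin{remark}[Examples]
The \emph{indirect learner} has $z=\hat\theta$, $f=(X^+-\hat\theta D)D^\top$ and $\kappa=K^*$. It is admissible whenever $\Sigma\succ0$, with $h=q=0$. The information matrix of recursive least squares is part of the gain $\alpha_i$ and is not counted in $z$. Off-policy Q-learning and least-squares policy iteration \cite{bradtke,lspi} take the kernel $G$ as the state, and the Bellman residual times $dd^\top$ as $f$. They have $\tau=1$, $q=0$ and $h=n(n-1)/2$. Note that $\tau$ counts the transitions inside one evaluation of $f$. A regression of single-transition residuals over a long episode has $\tau=1$.
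\end{remark}

For $\sigma>0$, we define the \emph{risk} of an admissible learner as
\begin{equation}\label{risk}
\cR=\tau\,\E\big\|S\,(\Lambda f)\,(PF)^{-1}\big\|_F^2,\qquad f=f(z^*(\theta),D,\theta D+W),\quad D\sim\nu.
\end{equation}
Suppose that $\hat K_T$ is computed from a consistent root of \eqref{learner}, using $T$ transitions in independent batches. Under the usual regularity conditions, $\sqrt T(\hat K_T-K)$ is asymptotically normal with the covariance of $\sqrt\tau\,\Lambda f$ \cite[Section 5.6]{vdv}. Averaged stochastic approximation attains the same covariance \cite{PJ}. The risk is therefore proportional to the number of samples needed for a given small error. The fixed factors $S$ and $(PF)^{-1}$ remove plant-dependent constants from the bounds. Without them, the asymptotic variance is at least $\cR\,s_{\min}(PF)^2/\|S\|_2^2$.

\section{Limits of Learning without Identification}\label{sec:lower}

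The penalty is expressed through the nondecreasing function
\begin{equation}
\varrho_1(c)=1+c,\qquad \varrho_\tau(c)=\max\{1,c/\tau\}\quad(\tau\ge2),
\end{equation}
which lies between $\frac12(1+c/\tau)$ and $1+c/\tau$ for $c\ge0$.

\subsection{Properties of hidden subspaces}

An equation-error learner must not react to any change of the successors that a hidden perturbation could have caused. It therefore discards a part of each measurement. We first quantify this loss without reference to the LQR.

Let $M_1(D),\dots,M_\tau(D)$ be continuous matrix functions of equal size, with $n$ columns. We say that $M$ \emph{annihilates} a subspace $\cW\subseteq\R^{n\times N}$ if
\begin{equation}\label{annih}
\sum_{s=1}^\tau M_s(D)\,\Delta d_s=0\qquad\text{for all }\Delta\in\cW,\ D\in\R^{N\times\tau}.
\end{equation}
Let $\cV(D)=\bigcap_s\ker M_s(D)$ be the space of discarded directions, and let $\Pi(D)$ be the orthogonal projector onto $\cV(D)^\perp$.

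\begin{lemma}\label{lem:chain}
Let $M$ annihilate $\cW$.
\begin{enumerate}
\item If $\Delta\in\cW$ and $\Delta D=0$, then the range of $\Delta$ lies in $\cV(D)$.
\item Let $V_0\subseteq\R^n$ be a subspace of dimension $v\ge1$ that contains the range of every element of $\cW$. For any sequence $D_1,D_2,\dots$, the spaces $V_j=V_{j-1}\cap\cV(D_j)$ satisfy
\[
\sum_{j\ge0}\dim V_j\ \ge\ v\,\varrho_\tau(\dim\cW/v).
\]
\end{enumerate}
\end{lemma}

Item 1 adapts a classical argument for spaces of matrices of bounded rank \cite{flanders,atkinson}. The next lemma turns the dimension count into an inequality about information, and is the key step of the variance bound.

\begin{lemma}\label{lem:trace}
Let $M$ annihilate $\cW$, and let $\mu$ be a probability distribution with $\bar\Pi=\int\Pi\,d\mu\succ0$. Then $\tr\bar\Pi^{-1}\ge n\,\varrho_\tau(\dim\cW/n)$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:prelim}.

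\subsection{Number of samples without noise}

The indirect learner needs $N$ transitions. Any other equation-error learner obeys the following bound, even on specially designed data.

\begin{theorem}\label{thm:count}
Let $\sigma=0$. If an equation-error learner with hidden dimension $h$ is admissible for a data set of $T$ transitions, then
\begin{equation}\label{countgen}
T\ge N\max\Big\{1,\frac{h}{6n\tau}\Big\}.
\end{equation}
If $\tau=1$, then
\begin{equation}\label{countone}
T\ge\Big(1+\frac hn\Big)\Big(N-\frac hn\Big)\ge\frac N2\Big(1+\frac hn\Big),
\end{equation}
and $T=N$ implies $h=0$.
\end{theorem}

The proof is in Appendix \ref{app:count}.

\subsection{Sample complexity with noise}

We now come to the main result.

\begin{theorem}\label{thm:risk}
Let $\sigma>0$ and $\Sigma\succ0$. Every admissible learner satisfies
\begin{equation}\label{main}
\cR\ \ge\ \sigma^2\,n\,\varrho_\tau(h_q/n)\,\tr\Sigma_e^{-1},\qquad h_q=\max\{h-nq,0\}.
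\end{equation}
In particular, every equation-error learner with $\tau=1$ satisfies
\begin{equation}\label{mainone}
\cR\ \ge\ \sigma^2\,(n+h)\,\tr\Sigma_e^{-1}.
\end{equation}
\end{theorem}

For $h=0$, \eqref{mainone} is the Cram\'er--Rao bound for the perturbations in item 1 of Lemma \ref{lem:lqr}. Each hidden parameter adds as much to this bound as one more state of the plant would. The comparison with identification on the same data is as follows.

\begin{corollary}\label{cor:ratio}
In the setting of Theorem \ref{thm:risk}, let the cross moment of $x$ and $e$ vanish. Let $\gamma$ be the norm of the map $A'\mapsto S\,\partial K^*\big[[A'\ \ 0]\big](PF)^{-1}$ with respect to Frobenius norms, and let $\cR_{\rm ind}$ be the risk of the indirect learner. Then
\begin{equation}
1\le\frac{\cR_{\rm ind}}{\sigma^2n\tr\Sigma_e^{-1}}\le1+\gamma^2\|\Sigma_e\|_2\|\Sigma_x^{-1}\|_2,
\qquad
\frac{\cR}{\cR_{\rm ind}}\ge\frac{\varrho_\tau(h_q/n)}{1+\gamma^2\|\Sigma_e\|_2\|\Sigma_x^{-1}\|_2}.
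\end{equation}
\end{corollary}

For $\tau=1$, the corollary applies to the stationary distribution of the loop $u_t=Kx_t+e_t$ with independent zero-mean dither. There $\Sigma_x\succeq\sigma^2I$, so the last denominator tends to one as the dither vanishes.

The same argument covers policy evaluation, the setting of the LSTD result in \cite{TR}. For the next statement only, let the plant be $x_{t+1}=Fx_t+w_t$ with $F$ stable and invertible, so that $\theta=F$ and $d=x$. Replace the target $K^*$ in Definition \ref{def:adm} by the solution of $P=Q+F^\top PF$. Let $\cR^{\rm ev}=\tau\,\E\|\Lambda f-F^\top(\Lambda f)F\|_F^2$ be the asymptotic variance of the residual of this equation.

\begin{corollary}\label{cor:eval}
If $\sigma>0$ and $\Sigma\succ0$, every admissible policy evaluation learner satisfies
\[
\frac{\cR^{\rm ev}}{\cR^{\rm ev}_{\rm ind}}\ \ge\ \frac{s_{\min}(PF)^2}{4\|PF\|_2^2}\,\varrho_\tau(h_q/n).
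\]
If its state is a symmetric estimate of $P$ and $\tau=1$, the last factor is at least $(n+1)/2$.
\end{corollary}

Theorem \ref{thm:risk} and both corollaries are proved in Appendix \ref{app:risk}.

\section{Partially Direct Learning}\label{sec:upper}

We next construct learners that meet the lower bounds. They split the value function into several terms and impose one Bellman equation on each term.

\subsection{Algorithm definition}

Choose orthonormal state coordinates in which $P$ is diagonal. This changes neither the noise distribution nor the risk. Divide the coordinates into blocks of sizes $k_1,\dots,k_p$. For a matrix or vector with $n$ rows, the subscript $l$ selects the rows of block $l$. Let $Y=P^{1/2}\theta$, which has full row rank. The \emph{block learner} is defined as follows.
\begin{itemize}
\item The state is a matrix $Z$ in the linear space $\mathcal Z=\{Z\in\R^{n\times N}: Z_lY_l^\top\text{ is symmetric for all }l\}$. The output is $\mathsf K(Z)$.
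\item With $\mathsf R=\mathsf P(Z)^{1/2}$, the residual of block $l$ is the $\tau\times\tau$ matrix
\begin{equation}\label{resid}
\varepsilon_l=(\mathsf R_lX^+)^\top(\mathsf R_lX^+)-(Z_lD)^\top(Z_lD)-\sigma^2\|\mathsf R_l\|_F^2\,I_\tau.
\end{equation}
\item The components of $f$ are $\langle D^\top CD,\varepsilon_l\rangle$, where $l=1,\dots,p$ and $C$ runs through a basis of $\cC_l=\{\sym(Y_l^\top\Gamma):\Gamma\in\R^{k_l\times N}\}$.
\end{itemize}
One block gives Q-learning in square-root form, and $n$ blocks identify the plant. The off-diagonal entries of \eqref{resid} use products of different transitions, as in \cite{lopez}. The coordinates and the spaces $\mathcal Z$ and $\cC_l$ are adapted to $\theta$, and $\sigma$ is known. The learner is correct on a neighborhood of $\theta$, so the lower bounds apply to it.

\subsection{Sample complexity analysis}

\begin{theorem}\label{thm:upper}
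Let $k=\max_lk_l$. For the excitations below, the block learner is an admissible equation-error learner with $h=\sum_lk_l(k_l-1)/2$.
\begin{enumerate}
\item Let $\sigma=0$. If $\tau=1$, almost every data set of $T=kN-k(k-1)/2$ transitions suffices. If $2\le\tau\le N$, there is a $T\le4N(1+3(k-1)/\tau)$ such that almost every data set of $T$ transitions suffices.
\item Let $\sigma>0$. For every $\Sigma_e\succ0$ there are excitations $\nu_\lambda$, defined for large $\lambda$ and with dither moment $\Sigma_e$, such that
\begin{equation}\label{upper}
\lim_{\lambda\to\infty}\cR=\sigma^2\Big(\frac{\tau(\tau+3)}{(\tau+1)^2}\,n+\frac{4h}{\tau+1}\Big)\tr\Sigma_e^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}

The parameter $\lambda$ is the amplitude of the state. For $\tau=1$, the limit \eqref{upper} is $\sigma^2(n+2h)\tr\Sigma_e^{-1}$. If the blocks are also equal, the number of samples in item 1 is $(1+2h/n)(N-h/n)$. These values are within a factor of two of \eqref{mainone} and \eqref{countone}.

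\begin{corollary}\label{cor:law}
Let $1\le\tau\le N$ and $0\le h_0\le n(n-1)/2$. Consider all admissible pairs of an equation-error learner with $h\ge h_0$ and an excitation. For $\sigma=0$, let $T_{\min}$ be the least size of a data set. For $\sigma>0$, let $\cR_{\inf}$ be the infimum of the risk subject to $\Sigma\succ0$ and a given $\Sigma_e\succ0$. Then, up to absolute constants,
\[
T_{\min}\asymp N\Big(1+\frac{h_0}{n\tau}\Big),\qquad
\cR_{\inf}\asymp\sigma^2n\Big(1+\frac{h_0}{n\tau}\Big)\tr\Sigma_e^{-1}.
\]
\end{corollary}

Both statements are proved in Appendix \ref{app:upper}.

\section{Discussion of Direct and Indirect Learning}\label{sec:discussion}

\subsection{Properties that require identification}

The recursive least squares scheme of \cite{SI} only needs regressors that span $\R^N$, and least squares is statistically efficient. Either property forces an equation-error learner to identify the plant.

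\begin{corollary}\label{cor:necessary}
An admissible equation-error learner, with any $\tau$, has $h=0$ in each of the following cases.
\begin{enumerate}
\item $\sigma=0$, and (A2) holds for every finite data set whose regressors span $\R^N$.
\item $\sigma>0$, $\nu$ has a density, and $\cR\le\cR_{\rm ind}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:necessary}. If $h=0$, then $z^*$ is an immersion at $\theta$, so $(A,B)$ is locally a smooth function of the limit.

\subsection{Value-based and low-order learners}

The direct scheme of \cite{SI} estimates $P$, $B^\top PA$ and $B^\top PB$, which are functions of the Q-function. By Lemma \ref{lem:lqr}, any learner whose limit is a function of the Q-function has $h\ge n(n-1)/2$. With $\tau=1$ and $q=0$, it needs at least $N(n+1)/4$ samples, and its variance penalty is at least $(n+1)/2$. No choice of residuals or weights within the class avoids this. By \eqref{range}, a penalty of at least $1+\epsilon n$ also applies to every such learner with $n_z\le nN-\epsilon n^2$, whatever its state represents. Table \ref{tab} summarizes the results.

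\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Indirect & Lower bound & Equal blocks of size $k$\\\hline
Hidden dimension & $0$ & $h$ & $h=n(k-1)/2$\\\hline
Noise-free samples & $N$ & $(1+h/n)(N-h/n)$ & $(1+2h/n)(N-h/n)$\\\hline
$\cR/(\sigma^2\tr\Sigma_e^{-1})$ & $\to n$ & $n+h$ & $\to n+2h$\\\hline
\end{tabular}
\caption{Equation-error learners with $\tau=1$. Arrows denote limits along $\nu_\lambda$.}\label{tab}
\end{table}

Recht \cite{tour} suggested that value-based methods lose accuracy by reducing a vector measurement to a scalar. However, LSTD is efficient for linear rewards \cite{CR}. The proof of Theorem \ref{thm:risk} reconciles these observations. Hiding the model forces the learner to discard directions of each measurement, and this is costly when the target depends on all $n$ directions. A linear value function is sensitive to only one of them.

\subsection{Scope of the results}

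Theorem \ref{thm:count} concerns nondegeneracy of the whole state of the learner, and Theorem \ref{thm:risk} concerns the asymptotic quantity \eqref{risk}. Neither is a bound on storage, since \eqref{learner} may be solved with any amount of memory. Definition \ref{def:adm} excludes methods that are correct only for a prescribed dither or only on consecutive transitions. Examples are likelihood-ratio policy gradients, multi-step returns and the paired dither of \cite{SI}. The direct scheme of \cite{SI} is thus covered through its off-policy counterpart. Finally, \eqref{main} gives no penalty when $q\ge h/n$.

\section{Conclusion}\label{sec:conclusion}

For equation-error learners, the cost of not identifying the plant is a factor of order $1+h/(n\tau)$. The same factor governs the number of noise-free samples and the asymptotic variance, and it is attained across the range from identification to Q-learning. Within this class, the advantage of indirect methods found in \cite{SI,TR} is caused by identification itself. Finite-sample versions of the bound, and the trade-off for learners that exploit consecutive transitions, remain open.

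\appendix

\section{Proofs of the Lemmas}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:lqr}}\label{app:lqr}

Along the perturbation in item 1, $\dot A+\dot BK=0$, so $\dot F=B\dot K$. Differentiate the first equation of \eqref{opt}. The terms in $\dot K$ cancel by the second equation, which leaves $\dot P=F^\top\dot PF$. As $F$ is stable, $\dot P=0$. Differentiating the second equation gives $S\dot K+\Gamma^\top PF=0$.

For item 2, note that $\mathsf P(Z)\succeq Q\succ0$. With $\theta'=\Theta(Z)$ we have $Z^\top Z=\theta'^\top\mathsf P(Z)\theta'$, so the first formula in \eqref{param} is the Riccati equation of $\theta'$. Since $Q\succ0$, a positive definite solution defines a strict Lyapunov function for the closed loop with gain $\mathsf K(Z)$. It is therefore the stabilizing solution, and $Z=P^*(\theta')^{1/2}\theta'$. Conversely, for stabilizable $\theta'$ the Riccati equation says that $\mathsf P(P^*(\theta')^{1/2}\theta')=P^*(\theta')$. The two smooth maps are thus inverse to each other. \qed

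\subsection{Proof of Lemma \ref{lem:chain}}

Let $\Delta D=0$. Apply \eqref{annih} to $D+tD'$ and divide by $t\ne0$ to obtain $\sum_sM_s(D+tD')\Delta d'_s=0$. Let $t\to0$. Since $D'$ is arbitrary, $M_s(D)\Delta=0$ for every $s$, which is item 1.

For item 2, we may assume that $V_j=\{0\}$ for large $j$, as otherwise the sum is infinite. Let
\[
\cW_j=\{\Delta\in\cW:\Delta D_1=\dots=\Delta D_j=0\},\qquad\cW_0=\cW.
\]
By item 1, the elements of $\cW_j$ have range in $V_j$. So $\cW_j=\{0\}$ for large $j$. On $\cW_{j-1}$, the map $\Delta\mapsto\Delta D_j$ has kernel $\cW_j$, and the $\tau$ columns of its values lie in $V_{j-1}$. Hence
\[
\dim\cW_{j-1}-\dim\cW_j\le\tau\dim V_{j-1}.
\]
Summation gives $\sum_{j\ge0}\dim V_j\ge\dim\cW/\tau$, and the sum is also at least $v$. If $\tau=1$, then \eqref{annih} gives in addition $\Delta D_j\in\cV(D_j)$. The right-hand side above can then be replaced by $\dim V_j$, so that $\sum_{j\ge1}\dim V_j\ge\dim\cW$. \qed

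\subsection{Proof of Lemma \ref{lem:trace}}

Draw $D_1,D_2,\dots$ independently from $\mu$. Define $V_j$ as in Lemma \ref{lem:chain} with $V_0=\R^n$, and let $\Psi_j$ be the orthogonal projector onto $V_j$. The difference $\Psi_j-\Psi_{j+1}$ is an orthogonal projector, and $\Pi(D_{j+1})\Psi_{j+1}=0$. Therefore
\[
\Psi_j\Pi(D_{j+1})\Psi_j=(\Psi_j-\Psi_{j+1})\Pi(D_{j+1})(\Psi_j-\Psi_{j+1})\preceq\Psi_j-\Psi_{j+1}.
\]
As $D_{j+1}$ is independent of $\Psi_j$, taking expectations and summing yields $\sum_{j\ge0}\E[\Psi_j\bar\Pi\Psi_j]\preceq I$. Multiply by $\bar\Pi^{-1}$ and take the trace:
\[
\tr\bar\Pi^{-1}\ \ge\ \E\sum_{j\ge0}\big\|\bar\Pi^{1/2}\Psi_j\bar\Pi^{-1/2}\big\|_F^2\ \ge\ \E\sum_{j\ge0}\dim V_j.
\]
The last step holds because $\bar\Pi^{1/2}\Psi_j\bar\Pi^{-1/2}$ acts as the identity on a space of dimension $\dim V_j$. Lemma \ref{lem:chain} applies to every realization and gives the claim. \qed

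\section{Proof of Theorem \ref{thm:count}}\label{app:count}

For any admissible learner, let $L_s(D)$ be the Jacobian of $\bar f(z,D,X)$ with respect to the $s$-th column of $X$, evaluated at $(z^*(\theta),D,\theta D)$. Differentiating (A1) gives
\begin{equation}\label{sens}
\partial z^*[\Delta]=-J^{-1}\int\sum_sL_s(D)\Delta d_s\,d\nu,\qquad
\partial K^*[\Delta]=\Lambda\int\sum_sL_s(D)\Delta d_s\,d\nu.
\end{equation}
For an equation-error learner, differentiating $g_{\theta'}(D)=0$ along $\Delta\in\cH$ shows that $L$ annihilates $\cH$. Define $\cV(D)$ from $L$, and let $D^1,\dots,D^{T/\tau}$ be the batches of the data set. Together with \eqref{sens}, this yields
\begin{equation}\label{char}
\cH=\Big\{\Delta:\ \sum_sL_s(D^i)\Delta d^i_s=0\text{ for all }i\Big\}.
\end{equation}

\emph{Step 1: $T\ge N$.} Otherwise some $b\ne0$ is orthogonal to all regressors. By \eqref{char}, $yb^\top\in\cH$ for every $y\in\R^n$. Item 1 of Lemma \ref{lem:chain} gives $L_s(D^i)=0$ for all $s$ and $i$. Then $h=nN$, contradicting \eqref{range}.

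\emph{Step 2: counting equations.} For a subspace $V\subseteq\R^n$, let $\cH_V$ consist of the elements of $\cH$ with range in $V$. Put
\[
h_V=\dim\cH_V,\qquad r(V)=\max_D\big(\dim V-\dim(V\cap\cV(D))\big).
\]
By \eqref{char}, a matrix with range in $V$ lies in $\cH$ as soon as $\Delta d^i_s\in\cV(D^i)$ for all $i$ and $s$. These are at most $Tr(V)$ linear conditions, so
\begin{equation}\label{eqs}
T\,r(V)\ge N\dim V-h_V.
\end{equation}
If $y\in V$ and $a\in\R^m$ are nonzero, then $ya^\top[-K\ \ I]\notin\cH$ by Lemma \ref{lem:lqr}. Hence \eqref{eqs} gives $r(V)\ge1$ for $V\ne\{0\}$.

Call a sequence $V_j=V_{j-1}\cap\cV(D_j)$ greedy if each $D_j$ attains $r(V_{j-1})$. Suppose that $0\le c<N$, and that $h_U\le c\dim U$ for every subspace $U\subseteq V_i$. By \eqref{eqs}, $\dim V_{j+1}\le(1-(N-c)/T)\dim V_j$ for $j\ge i$. Therefore
\begin{equation}\label{geom}
\sum_{j\ge i}\dim V_j\le\frac{T\dim V_i}{N-c}.
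\end{equation}

\emph{Step 3: $\tau=1$.} Let $V_0\ne\{0\}$ maximize $c=h_{V_0}/v$, where $v=\dim V_0$, and take a greedy sequence. Its dimension drops at each step until it reaches zero. Lemma \ref{lem:chain}, applied to $\cH_{V_0}$, gives $v(1+c)\le v(v+1)/2$. Thus $h/n\le c\le(n-1)/2$. The same lemma and \eqref{geom} with $i=0$ give $T\ge(1+c)(N-c)$. This expression equals $N$ at $c=0$ and is strictly increasing on $[0,(N-1)/2]$. This proves \eqref{countone} and the last assertion.

\emph{Step 4: general $\tau$.} Assume $h>0$ and put $c=h/(2n)$, so that $c\le N/2$ by \eqref{range}. Let $V_0\ne\{0\}$ have the least dimension $v$ among the subspaces with $h_V\ge c\dim V$. The space $\R^n$ is one such subspace. For a greedy sequence, $\dim V_1<v$, so \eqref{geom} holds with $i=1$. By Lemma \ref{lem:chain} and Step 1,
\[
\frac c\tau\le\varrho_\tau(c)\le1+\frac{T}{N-c}\le\frac{3T}N,
\]
which proves \eqref{countgen}. \qed

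\section{Proofs of the Variance Bounds}\label{app:risk}

\subsection{A bound for one regressor direction}

The next lemma holds with any smooth target $\psi$ in place of $K^*$ in Definition \ref{def:adm} and in \eqref{sens}.

\begin{lemma}\label{lem:dir}
Consider an admissible learner with $\sigma>0$ and $\Sigma\succ0$. Let $b\in\R^N$, and let $\cT$ be a linear map into $\R^n$ such that $\cT\,\partial\psi[yb^\top]=y$ for all $y\in\R^n$. Then
\[
\tau\,\E|\cT\Lambda f|^2\ \ge\ \frac{\sigma^2n\,\varrho_\tau(h_q/n)}{b^\top\Sigma b}.
\]
\end{lemma}

\begin{proof}
Assume that the left-hand side is finite. Put $\phi=\cT\Lambda f$ and $M_s=\cT\Lambda L_s\in\R^{n\times n}$. Differentiating the Gaussian density gives $M_s(D)=\sigma^{-2}\E[\phi w_s^\top\mid D]$, where $w_s$ is the $s$-th column of $W$. The entries of $W/\sigma$ are orthonormal, so Bessel's inequality yields
\begin{equation}\label{bessel}
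\E|\phi|^2\ge\sigma^2\int\sum_s\|M_s\|_F^2\,d\nu.
\end{equation}

Differentiating (A3) along $\Delta\in\cH$ gives
\[
\cT\,\partial\Lambda[\Delta]\,g(D)+\sum_sM_s(D)\Delta d_s=0.
\]
The vectors $g(D)$ span a space of dimension at most $q$. Requiring $\cT\,\partial\Lambda[\Delta]$ to vanish on it imposes at most $nq$ linear conditions on $\Delta$. So $M$ annihilates a subspace of dimension at least $h_q$. Let $\Pi(D)$ be the projector associated with $M$, so that $M_s=M_s\Pi$.

By \eqref{sens} with $\Delta=yb^\top$,
\begin{equation}\label{unbiased}
\int\sum_s(b^\top d_s)\,M_s\Pi\,d\nu=I_n.
\end{equation}
Define the probability distribution $d\mu=|D^\top b|^2d\nu/(\tau\,b^\top\Sigma b)$, and let $\bar\Pi=\int\Pi\,d\mu$. If $\bar\Pi y=0$, then $|D^\top b|\,\Pi(D)y=0$ for $\nu$-almost all $D$, and \eqref{unbiased} gives $y=0$. Thus $\bar\Pi\succ0$. Multiply \eqref{unbiased} on the right by $\bar\Pi^{-1}$, take the trace, and use the Cauchy--Schwarz inequality:
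\[
(\tr\bar\Pi^{-1})^2\le\int\sum_s\|M_s\|_F^2\,d\nu\cdot\int|D^\top b|^2\,\|\Pi\bar\Pi^{-1}\|_F^2\,d\nu.
\]
The last integral equals $\tau\,b^\top\Sigma b\,\tr\bar\Pi^{-1}$. The claim follows from \eqref{bessel} and Lemma \ref{lem:trace}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}

Let $a_1,\dots,a_m$ be orthonormal eigenvectors of $\Sigma_e$, with eigenvalues $\varsigma_j$. Put
\[
b_j=[-K\ \ I]^\top a_j,\qquad \cT_jK'=-\big(SK'(PF)^{-1}\big)^\top a_j.
\]
Lemma \ref{lem:lqr} with $\Gamma=ya_j^\top$ gives $\cT_j\,\partial K^*[yb_j^\top]=y$. Moreover, $b_j^\top\Sigma b_j=\varsigma_j$ and $\cR=\sum_j\tau\,\E|\cT_j\Lambda f|^2$. Apply Lemma \ref{lem:dir} for each $j$ and sum. \qed

\subsection{Proof of Corollary \ref{cor:ratio}}

For the indirect learner, $\sqrt\tau\,\Lambda f=\partial K^*[\Delta]$ with $\Delta=\tau^{-1/2}WD^\top\Sigma^{-1}$. Write $\Delta=\Gamma[-K\ \ I]+[A'\ \ 0]$. The second moment of $(x,e)$ is block diagonal, so $\Gamma$ and $A'$ are uncorrelated. They have uncorrelated rows, with covariances $\sigma^2\Sigma_e^{-1}$ and $\sigma^2\Sigma_x^{-1}$ respectively. By Lemma \ref{lem:lqr}, $\Gamma$ contributes exactly $\sigma^2n\tr\Sigma_e^{-1}$ to the risk. The term $A'$ contributes at most $\sigma^2\gamma^2\|\Sigma_x^{-1}\|_2$ to each of the $nm$ entries. It remains to use $m\le\|\Sigma_e\|_2\tr\Sigma_e^{-1}$ and Theorem \ref{thm:risk}. \qed

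\subsection{Proof of Corollary \ref{cor:eval}}

Let $\mathcal L(P')=P'-F^\top P'F$. The target satisfies $\mathcal L(\partial\psi[\Delta])=\Delta^\top PF+F^\top P\Delta$. Taking $\Delta=\tau^{-1/2}WD^\top\Sigma^{-1}$ gives $\cR^{\rm ev}_{\rm ind}\le4\|PF\|_2^2\,\sigma^2n\tr\Sigma^{-1}$. For a unit vector $b$, the map
\[
\cT P'=(F^\top P)^{-1}\big(I-\tfrac12bb^\top\big)\mathcal L(P')\,b
\]
satisfies $\cT\,\partial\psi[yb^\top]=y$ and $|\cT P'|\le|\mathcal L(P')b|/s_{\min}(PF)$. Summing Lemma \ref{lem:dir} over an orthonormal eigenbasis of $\Sigma$ gives
\[
\cR^{\rm ev}\ge s_{\min}(PF)^2\,\sigma^2n\,\varrho_\tau(h_q/n)\tr\Sigma^{-1}.
\]
If the state is the estimate of $P$, then $\Lambda$ is invertible, so (A3) gives $q=0$. In that case also $h\ge n^2-n(n+1)/2$. \qed

\subsection{Proof of Corollary \ref{cor:necessary}}\label{app:necessary}

In case 1, let $\mathbf 1\in\R^\tau$ be the vector of ones. The function $(z,d,x^+)\mapsto f(z,d\mathbf 1^\top,x^+\mathbf 1^\top)$ defines an equation-error learner with batch size one and the same $z^*$. It is admissible for any $N$ independent regressors, so Theorem \ref{thm:count} gives $h=0$.

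In case 2, let $\phi$ be an entry of $S(\Lambda f)(PF)^{-1}$. Let $p(D)\in\R^{n\times\tau}$ be the gradient of its conditional mean with respect to the noise-free successors. As in \eqref{bessel}, $\E\phi^2\ge\sigma^2\int\|p\|_F^2d\nu$. By \eqref{sens}, $\int pD^\top d\nu=C$, where $\langle C,\Delta\rangle$ is the same entry of $S\,\partial K^*[\Delta](PF)^{-1}$. So $p_0=C\Sigma^{-1}D/\tau$ is the orthogonal projection of $p$ in $L^2(\nu)$ onto the functions $D\mapsto C'D$. The indirect learner has $\phi=\langle p_0,W\rangle$. Hence $\cR\le\cR_{\rm ind}$ forces $p=p_0$ almost surely, for every entry.

Let $\Delta\in\cH$. Since $\langle p(D),\Delta D\rangle=0$, we obtain $\partial K^*[\Delta DD^\top\Sigma^{-1}]=0$ on a set of positive Lebesgue measure. This is a polynomial identity, so $\partial K^*[\Delta H\Sigma^{-1}]=0$ for every symmetric $H$. Take $b=[-K\ \ I]^\top a$ with $a\ne0$, and recall that $y\mapsto\partial K^*[yb^\top]$ is injective. The choice $H=\Sigma bb^\top\Sigma$ gives $\Delta\Sigma b=0$. The choice $H=db^\top\Sigma+\Sigma bd^\top$ then gives $\Delta d=0$ for every $d$. \qed

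\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Limit and hidden dimension.} Let $\Omega$ denote a block diagonal skew-symmetric matrix, with diagonal blocks $\Omega_{ll}$. Since $Y_lY_l^\top\succ0$, the matrix $\Omega_{ll}Y_lY_l^\top$ is symmetric only if $\Omega_{ll}=0$. Counting the constraints that define $\mathcal Z$ then shows that $\R^{n\times N}=\mathcal Z\oplus\{\Omega Y\}$. Moreover, $Y_l$ has full row rank, so $\sym(Y_l^\top\Gamma)=0$ exactly when $\Gamma=\Omega_{ll}Y_l$ for some $\Omega_{ll}$. Thus $\dim\cC_l=k_lN-k_l(k_l-1)/2$, and $f$ has $\dim\mathcal Z$ components.

For $\theta'$ near $\theta$, let $Y'=\Theta^{-1}(\theta')$, and let $O_l$ be the orthogonal polar factor of $Y'_lY_l^\top$. Define $z^*(\theta')=Z\in\mathcal Z$ by $Z_l=O_l^\top Y'_l$. Then $Z_l^\top Z_l=Y_l'^\top Y'_l$ for all $l$. By Lemma \ref{lem:lqr}, $\mathsf K(Z)=K^*(\theta')$ and $\mathsf R\theta'=Y'$, so \eqref{resid} has mean zero for every $D$. Near $Y$, the map $Y'\mapsto Z$ is smooth, invariant under block rotations, and the identity on $\mathcal Z$. Its derivative has kernel $\{\Omega Y\}$, so $h=\sum_lk_l(k_l-1)/2$.

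\emph{Nondegeneracy.} We claim that (A2) holds if, for every $l$,
\begin{equation}\label{rich}
C\in\cC_l\ \text{ and }\ D^\top CD=0\ \ \nu\text{-almost surely}\quad\Longrightarrow\quad C=0.
\end{equation}
Let $\dot Z\in\mathcal Z$, and let $\dot\theta$ be its image under the derivative of $\Theta$ at $Y$. From $Z=\mathsf R\,\Theta(Z)$ we get $\dot Z=\dot{\mathsf R}\theta+P^{1/2}\dot\theta$. The derivative of the mean of $\varepsilon_l$ along $\dot Z$ is therefore $-2D^\top C_lD$, where
\[
C_l=\sym\big(Y_l^\top(P^{1/2}\dot\theta)_l\big)\in\cC_l.
\]
If $J\dot Z=0$, then $\int\|D^\top C_lD\|_F^2d\nu=0$, and \eqref{rich} gives $C_l=0$. Hence $\dot\theta=P^{-1/2}\Omega Y$ for some $\Omega$. This is also the image of $\Omega Y$ under the derivative of $\Theta$, because $\mathsf P$ is invariant under rotations. So $\dot Z=\Omega Y$, and thus $\dot Z=0$. Invertibility of $J$ extends to nearby plants by continuity.

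\emph{Item 1.} For each $l$, \eqref{rich} is a rank condition on a matrix that is polynomial in the data. If it holds for one data set of a given size, it holds for almost all. If $\tau=1$, the functionals $C\mapsto d^\top Cd$ span the dual of $\cC_l$, so $\dim\cC_l\le kN-k(k-1)/2$ transitions suffice.

If $\tau\ge2$, take a basis $b_1,\dots,b_N$ whose last $N-k_l$ elements span $\ker Y_l$. An element of $\cC_l$ is determined by the numbers $b_i^\top Cb_j$ with $i\le k_l$ and $j\le N$. Divide both index ranges into groups of at most $\tau'=\lfloor\tau/2\rfloor$ elements, and form one batch from each pair of groups, padded with zeros. Since $\tau\le3\tau'$ and $\tau\le N$, a sufficient number of transitions is
\[
\tau\lceil N/\tau'\rceil\lceil k/\tau'\rceil\le4N\big(1+3(k-1)/\tau\big).
\]

\emph{Item 2.} Under $\nu_\lambda$, the columns of $D$ are independent copies of
\[
x=\lambda(PF)^{-1}\xi,\qquad u=Kx+e.
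\]
Here $e\sim\mathcal N(0,\Sigma_e)$, each block $\xi_l$ is uniform on the sphere of radius $\sqrt{k_l}$, and all these vectors are independent. Let $\tilde d=(\xi,e)$, let $\tilde D$ be the corresponding batch, and put $U=[I_n\ \ \lambda^{-1}PB]$. Then $P\theta d=\lambda U\tilde d$. Since $P$ is diagonal, the residual at the limit is
\begin{equation}\label{residlim}
\varepsilon_l=2\lambda\sym(\tilde D^\top U_l^\top W_l)+\varepsilon'_l,
\end{equation}
where $\varepsilon'_l$ is a centered quadratic function of $W$ that does not depend on $\lambda$.

In the coordinates $\tilde d$, the space $\cC_l$ becomes $\{\sym(U_l^\top\Gamma_l)\}$. For every $\lambda\in(0,\infty]$, it is parametrized bijectively by those $\Gamma_l$ whose square block multiplying $\xi_l$ is symmetric. At $\lambda=\infty$, its quadratic forms are $\xi_l^\top C'\xi_l+\xi_l^\top C''\zeta$, where $C'$ is symmetric and $\zeta$ collects the other entries of $\tilde d$. If such a form vanishes almost surely, changing the sign of $\xi_l$ shows that both terms vanish, so $C'=0$ and $C''=0$. The Gram matrix of the functions $\tilde D^\top\sym(U_l^\top\Gamma_l)\tilde D$ is thus positive definite at $\lambda=\infty$. It is continuous in $1/\lambda$, so \eqref{rich} holds for large $\lambda$.

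Fix a coordinate vector $y\in\R^n$ and a unit eigenvector $a$ of $\Sigma_e$ with eigenvalue $\varsigma$. The scalar $\phi=-a^\top S(\Lambda f)(PF)^{-1}y$ is a linear combination of the components of $f$. Hence
\[
\phi=(2\lambda)^{-1}\sum_l\langle\tilde D^\top C_l\tilde D,\varepsilon_l\rangle
\]
for some $C_l$ in these spaces. For $\Gamma=[\Gamma^\xi\ \ \Gamma^e]$, the perturbation $\Delta=\Gamma^e[-K\ \ I]+\lambda^{-1}[\Gamma^\xi PF\ \ 0]$ satisfies $\Delta d=\Gamma\tilde d$. By \eqref{sens} and Lemma \ref{lem:lqr},
\begin{equation}\label{gram}
\sum_l\E\big\langle\tilde D^\top C_l\tilde D,\ \tilde D^\top\sym(U_l^\top\Gamma_l)\tilde D\big\rangle=y^\top\Gamma^ea+O(\|\Gamma\|_F/\lambda).
\end{equation}
By the continuity and definiteness of the Gram matrices, the $C_l$ converge to the unique solution of \eqref{gram} at $\lambda=\infty$.

To find this solution, let $l$ be the block containing $y$. Let $\Xi\in\R^{k_l\times\tau}$ collect the $\tau$ samples of $\xi_l$, let $\eta\in\R^\tau$ collect those of $a^\top e$, and put $H=\Xi\Xi^\top$. Take $C_{l'}=0$ for $l'\ne l$, and $C_l$ such that
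\[
\tilde D^\top C_l\tilde D=\frac{\Xi^\top y_l\,\eta^\top+\eta\,y_l^\top\Xi}{\tau(\tau+1)\varsigma}.
\]
Put $p=\Xi\,\tilde D^\top C_l\tilde D$. Since $\E H=\tau I$ and $\E\eta\eta^\top=\varsigma I$, and $p$ is linear in the dither, $\E[p\tilde D^\top]=[0\ \ y_la^\top]$. This is \eqref{gram} at $\lambda=\infty$. By \eqref{residlim}, $\phi$ converges in $L^2$ to $\langle p,W_l\rangle$.

We have $\tr H=k_l\tau$ and $\E H^2=\tau(k_l+\tau-1)I$. Averaging first over $\eta$ gives
\[
\tau\,\E\|p\|_F^2=\frac{(\tau+2)\,y_l^\top\E[H^2]y_l+k_l\tau^2}{\tau(\tau+1)^2\varsigma}
=\frac1\varsigma\Big(\frac{\tau(\tau+3)}{(\tau+1)^2}+\frac{2(k_l-1)}{\tau+1}\Big).
\]
Multiply by $\sigma^2$, and sum over the $n$ coordinate vectors $y$ and an orthonormal eigenbasis of $\Sigma_e$. As $\sum_lk_l(k_l-1)=2h$, the result is \eqref{upper}. \qed

\subsection{Proof of Corollary \ref{cor:law}}

The lower bounds follow from Theorems \ref{thm:count} and \ref{thm:risk}. For the upper bounds, put $k=\min\{n,1+\lceil4h_0/n\rceil\}$. Take $\lfloor n/k\rfloor$ blocks of size $k$, and blocks of size one for the remaining coordinates. If $k=n$, then $h=n(n-1)/2\ge h_0$. Otherwise the blocks of size $k$ cover at least $n/2$ coordinates, so $h\ge n(k-1)/4\ge h_0$. In both cases $k-1\le1+4h_0/n$ and $h\le n(k-1)/2\le n/2+2h_0$. Substituting these bounds in Theorem \ref{thm:upper} completes the proof. \qed

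\end{document}
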